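\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\biboptions{authoryear}

\renewcommand{\qed}{\hfill\mbox{$\blacksquare$}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\S{\mathcal{S}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\Sup{\bar{\S}}
\def\Sdn{\underline{\S}}
\def\Sad{\S_{\textsc{ad}}}
\def\Slim{\S^u_{\textsc{lim}}}
\def\ii{\mathrm{i}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{assum}[teo]{Assumption}
\newproof{proof}{\textbf{Proof}}

\begin{document}
\begin{frontmatter}

\title{Bands of destabilizing impulse frequencies for linear impulsive systems\\ with constant or almost periodic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which sets of impulse frequencies can destabilize a linear impulsive system. A frequency is called destabilizing if some impulse-time sequence having that frequency, uniformly with respect to initial time, produces a positive Bohl exponent. The flow and jump matrices are assumed either constant, or almost periodic (more generally, uniquely ergodic) with uniformly invertible jumps. In dimension $n$, the worst-case exponent is shown to be the maximum of at most $n$ concave functions of the frequency. The destabilizing frequencies form at most $\lfloor n/2\rfloor+1$ bands, and we characterize exactly the configurations that occur. Generic constant and almost periodic systems have at most one band. Negativity of the exponent on a compact range of frequencies gives strong input-to-state stability (ISS) over every uniform subset of the corresponding class of sequences. We also construct a four-dimensional system with constant coefficients that is strongly ISS under average dwell time $1/2$ for every chatter bound, but has an unbounded solution along a sequence of uniform frequency $2$.
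\end{abstract}

\end{frontmatter}

\section{Introduction}

The stability of an impulsive system depends on its flow, on its jump map, and on the instants at which the jumps occur \citep{SP95}. These instants are often known only through their average rate. \citet{HLT08} gave Lyapunov conditions for input-to-state stability (ISS) under average and reverse average dwell time. \citet{MHF19} obtained such conditions for nonlinear time-varying systems over the larger classes $\Sup(\rho)$ and $\Sdn(\rho)$, in which the impulse frequency is eventually uniformly bounded by $\rho$ from above and from below, respectively. Their two main theorems cover two regimes: stability at all low frequencies, and stability at all high frequencies.

It is natural to ask whether other regimes exist. \emph{If the impulse frequency is known but the timing is otherwise arbitrary, how many times can stability be lost and regained as the frequency increases?} For equally spaced impulses, resonances make this happen infinitely often, already for a linear system in the plane (Section~\ref{sec:ex1}). A second question concerns the classes themselves. \citet[Section~3]{MHF19} show that $\Sup(1/\tau)$ contains sequences that do not have average dwell time $\tau$ for any chatter bound. \emph{Can these extra sequences destabilize a linear system that tolerates every chatter bound?}

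Exact stability criteria are known for other constraints on the timing. \citet{BFP26} give Lyapunov characterizations for linear time-invariant systems under fixed sequences and under arbitrary, constant, minimum and range dwell times. \citet{CDHMS25} express the growth rate of linear impulsive switched systems under minimum dwell time through periodic signals. \citet{DT24} characterize the switched systems that admit multiple Lyapunov functions of average dwell-time type. Sufficient conditions that allow both flow and jumps to be unstable appear in \citet{DS22}. None of these works describes the set of destabilizing frequencies. The closest structural results concern products of finitely many constant matrices. \citet{Koz14} studies growth rates under constraints on the frequencies of the factors, and \citet{MS13} use the concavity of the growth rate in the frequency for certain pairs of matrices. \citet{FK11} decompose a family of $n\times n$ matrices into irreducible blocks to show that it has at most $n$ ergodic equilibrium states.

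This paper answers the first question for linear systems whose coefficients are either constant, or almost periodic (more generally, uniquely ergodic) with uniformly invertible jumps. In dimension $n$ there are at most $\lfloor n/2\rfloor+1$ bands of destabilizing frequencies, and we find all their possible configurations. Almost periodic time variation creates no new ones, whereas general time variation allows any finite number of bands in the plane. Generically there is at most one band, so that only the two regimes mentioned above occur. The bound recalls the theorem of \citet{SS78} on the dichotomy spectrum, although the intervals there consist of growth rates of one fixed equation. The second question has a positive answer in dimension four.

The main difficulty is to combine two destabilizing sequences into a third one of intermediate frequency. For constant irreducible matrices, any two products can be joined at a bounded cost in norm \citep[see][eq.~(1.5)]{FK11}. With time-varying coefficients, a product cannot be moved to another instant, and the irreducible blocks depend only measurably on the coefficients. We show instead that, within a block, each stationary growth rate can be approached from \emph{every} state at \emph{most} instants. A feedback rule then alternates between two such rates while keeping the frequency uniform.

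Section~\ref{sec:def} describes the systems, and Section~\ref{sec:classes} the classes of sequences. Section~\ref{sec:main} contains the results and their proofs. Examples and conclusions are given in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Basic definitions}
\label{sec:def}

\subsection{Notation}

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We set $\N_0=\N\cup\{0\}$ and $\ln0=-\infty$. Concave functions may take the value $-\infty$. A set of real $n\times n$ matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^n$.

We write $\Gamma$ for the set of strictly increasing sequences $\gamma=\{\tau_k\}\subset(0,\infty)$, possibly finite or empty, with no finite limit point. The number of elements of $\gamma$ in $(s,t]$ is $n^\gamma_{(s,t]}$.

\subsection{The system}

For $\gamma\in\Gamma$, consider
\begin{subequations}\label{eq:sys}
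\begin{align}
\dot x(t)&=A(t)x(t)+B(t)u(t), && t\notin\gamma,\\
x(t)&=J(t)x(t^-)+D(t)u(t), && t\in\gamma,
\end{align}
\end{subequations}
where $t\ge0$ and $x(t)\in\R^n$. The matrices $B,D$ are bounded and measurable, and $A,J$ are bounded and uniformly continuous. The zero-input transition matrix from $s$ to $t\ge s$, which includes the jumps in $(s,t]$, is denoted by $\Phi_\gamma(t,s)$.

Put $\omega_0=(A,J)$. Given $h>0$, let $\vartheta$ be the shift $\omega\mapsto\omega(\cdot+h)$, and let $\Omega$ be the closure of $\{\vartheta^k\omega_0:k\in\N_0\}$ under locally uniform convergence. Then $\Omega$ is a compact metrizable space and $\vartheta:\Omega\to\Omega$ is continuous. We call $(A,J)$ \emph{uniquely ergodic} if, for some $h>0$, the map $\vartheta$ has exactly one invariant Borel probability measure $\mu$.

Almost periodic pairs (in the sense of Bohr) are uniquely ergodic for every $h$. Indeed, $\vartheta$ is then a minimal rotation of a compact group and $\mu$ is the Haar measure, which has full support. This covers periodic and quasi-periodic coefficients. Adding continuous terms that vanish as $t\to\infty$ preserves unique ergodicity.

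\begin{assum}\label{as}
One of the following holds:
\begin{enumerate}[i)]
\item $(A,J)$ is uniquely ergodic and $\inf_{t\ge0}|\det J(t)|>0$;
\item $A$ and $J$ are constant, with $J$ possibly singular.
\end{enumerate}
\end{assum}

\subsection{Stability and growth rate}

Let $\|u\|_{\gamma,(s,t]}$ be the larger of the essential supremum of $|u|$ on $(s,t]$ and its supremum on $\gamma\cap(s,t]$. Following \citet{MHF19}, we call \eqref{eq:sys} \emph{strongly ISS over} $\S\subset\Gamma$ if there exist $\beta\in\mathcal{KL}$ and $\psi\in\mathcal K_\infty$ such that
\[
|x(t)|\le\beta\big(|x(s)|,\,t-s+n^\gamma_{(s,t]}\big)+\psi\big(\|u\|_{\gamma,(s,t]}\big)
\]
for all $\gamma\in\S$, $t\ge s\ge0$, initial states $x(s)$ and inputs $u$. \emph{Weak ISS} is defined by omitting the term $n^\gamma_{(s,t]}$. The \emph{Bohl exponent} over a nonempty set $\S$ is
\[
\chi(\S):=\inf\big\{\lambda\in\R:\ \exists K\ \text{such that}\ \|\Phi_\gamma(t,s)\|\le Ke^{\lambda(t-s)}\ \ \forall\gamma\in\S,\ t\ge s\ge0\big\}.
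\]
We abbreviate $\chi(\{\gamma\})$ to $\chi(\gamma)$.

\section{Classes of impulse-time sequences}
\label{sec:classes}

For $0\le a\le b<\infty$, let $\S[a,b]$ consist of those $\gamma\in\Gamma$ such that for each $\varepsilon>0$ there is $T>0$ with
\begin{equation}\label{eq:class}
a-\varepsilon\le\frac{n^\gamma_{(s,s+t]}}{t}\le b+\varepsilon\qquad\forall t\ge T,\ s\ge0.
\end{equation}
A nonempty set $\S\subset\S[a,b]$ is a \emph{uniform subset} if, for each $\varepsilon$, one $T$ serves all $\gamma\in\S$. In the notation of \citet{MHF19},
\[
\S[a,b]=\Sdn(a)\cap\Sup(b),\qquad \S[0,\rho]=\Sup(\rho),\qquad \S[\rho,\rho]=\Slim(\rho).
\]
The average dwell-time class $\Sad(N_0,\tau)$, with chatter bound $N_0$, is defined by $n^\gamma_{(s,t]}\le N_0+(t-s)/\tau$ for all $t\ge s\ge0$. It is a uniform subset of $\Sup(1/\tau)$.

\begin{lem}\label{lem:iss}
Over a uniform subset $\S$ of $\S[a,b]$, weak ISS, strong ISS and the inequality $\chi(\S)<0$ are equivalent.
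\end{lem}
\begin{proof}
Strong ISS implies weak ISS. The latter gives $\|\Phi_\gamma(t,s)\|\le\beta(1,t-s)$, and iteration over intervals of a length $T$ with $\beta(1,T)<1$ gives $\chi(\S)<0$. Suppose now that $\|\Phi_\gamma(t,s)\|\le Ke^{-\sigma(t-s)}$ with $\sigma>0$. By \eqref{eq:class}, there is $q$ such that $n^\gamma_{(s,t]}\le q(t-s+1)$ on $\S$. Hence $\|\Phi_\gamma(t,s)\|$ also decays exponentially in $t-s+n^\gamma_{(s,t]}$. Strong ISS follows from
\[
x(t)=\Phi_\gamma(t,s)x(s)+\int_s^t\Phi_\gamma(t,v)B(v)u(v)\,dv+\sum_{v\in\gamma\cap(s,t]}\Phi_\gamma(t,v)D(v)u(v),
\]
because the last two terms are bounded by a constant multiple of $\|u\|_{\gamma,(s,t]}$.\qed
\end{proof}

\begin{defin}
The worst-case exponent at frequency $\rho\ge0$ and the set of destabilizing frequencies are
\[
\Lambda(\rho):=\sup_{\gamma\in\Slim(\rho)}\chi(\gamma),\qquad \D:=\{\rho>0:\Lambda(\rho)>0\}.
\]
The connected components of $\D$ are called bands. An interval in $(0,\infty)$ is outer if $0$ or $\infty$ is one of its endpoints, and inner otherwise.
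\end{defin}

If the transition matrix of $\dot x=A(t)x$ is bounded by $Ke^{\lambda(t-s)}$, then
\begin{equation}\label{eq:crude}
\|\Phi_\gamma(t,s)\|\le K\big(K\sup\|J\|\big)^{n^\gamma_{(s,t]}}e^{\lambda(t-s)}.
\end{equation}
In particular, $\Lambda(0)$ is the Bohl exponent of the flow alone.

\section{Bands of destabilizing frequencies}
\label{sec:main}

\subsection{Main results}

\begin{teo}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}[a)]
\item There exist positive integers $n_1,\dots,n_r$ with sum $n$ and concave functions $L_1,\dots,L_r$ on $[0,\infty)$ such that
\[
\Lambda=\max\{L_1,\dots,L_r\}.
\]
On $(0,\infty)$, each $L_i$ is either finite or identically $-\infty$. If it is finite and $n_i=1$, it is affine.
\item If $\rho>0$ and $\lambda<\Lambda(\rho)$, there is $\gamma=\{\tau_k\}_{k=1}^\infty\in\Gamma$ with $\sup_k|\tau_k-k/\rho|<\infty$ and $\chi(\gamma)\ge\lambda$.
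\item For every uniform subset $\S$ of $\S[a,b]$ there is $\rho\in[a,b]$ with $\chi(\S)\le\Lambda(\rho)$. In particular, if $\Lambda<0$ on $[a,b]$, then \eqref{eq:sys} is strongly ISS over every such $\S$.
\end{enumerate}
\end{teo}

The next theorem gives a complete description of the possible sets $\D$.

\begin{teo}\label{thm:bands}
A subset of $(0,\infty)$ is the set of destabilizing frequencies of an $n$-dimensional system satisfying Assumption~\ref{as} if and only if it is a disjoint union of $m_{\rm in}$ inner and $m_{\rm out}$ outer open intervals with
\begin{equation}\label{eq:count}
2m_{\rm in}+m_{\rm out}\le n.
\end{equation}
Every such set occurs with $A,J$ constant and $J$ invertible. The largest possible number of bands is $\lfloor n/2\rfloor+1$.
\end{teo}

Several bands require special structure. Let $X$ solve $\dot X=A(t)X$ with $X(0)=I$.

\begin{teo}\label{thm:generic}
Suppose that one of the following holds:
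\begin{enumerate}[i)]
\item $(A,J)$ is almost periodic with $\inf|\det J|>0$, and $\{X(t)^{-1}J(t)X(t):t\ge0\}$ is irreducible;
\item $(A,J)$ is constant and $\{A,J\}$ is irreducible.
\end{enumerate}
Then $\Lambda$ is concave, so there is at most one band. Moreover, $\Lambda(\rho)<0$ implies that $\Lambda<0$ on all of $[0,\rho]$ or on all of $[\rho,\infty)$. In each of the two classes of coefficients, the irreducibility condition is open and dense for the supremum norm.
\end{teo}

By Theorem~\ref{thm:main}b) and c), the supremum of $\chi(\gamma)$ over $\Sup(1/\tau)$ equals its supremum over $\bigcup_{N_0}\Sad(N_0,\tau)$. When this common value is zero, the two classes can still differ as to stability.

\begin{teo}\label{thm:sep}
There is a system \eqref{eq:sys} with $n=4$ and constant $A,J$ that is strongly ISS over $\Sad(N_0,1/2)$ for every $N_0\in\N$, and has an unbounded zero-input solution for some $\gamma\in\Slim(2)\subset\Sup(2)$.
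\end{teo}

\subsection{Proof technique}
\label{sec:tech}

We sample the system, split it into measurable irreducible blocks, and associate one concave function with each block. Assumption~\ref{as} is in force. After rescaling time, we may suppose that $h=1$. In case ii), where $\Omega$ is a point, we may also suppose that $\|A\|\le1/2$.

\paragraph{Sampling} For $\omega=(A_\omega,J_\omega)\in\Omega$, let $X_\omega$ be the fundamental matrix of $A_\omega$ with $X_\omega(0)=I$, and put $\tilde J_\omega(t)=X_\omega(t)^{-1}J_\omega(t)X_\omega(t)$. A \emph{pattern} is a possibly empty tuple $\xi=(t_1,\dots,t_N)$ with $0\le t_1\le\dots\le t_N\le1$. We set
\begin{equation}\label{eq:M}
N(\xi)=N,\qquad M(\omega,\xi)=X_\omega(1)\tilde J_\omega(t_N)\cdots\tilde J_\omega(t_1).
\end{equation}
The set $\Xi_q$ of patterns with at most $q$ impulses is a finite disjoint union of simplices. It is compact, and $N$ and $M$ are continuous.

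A \emph{word} of length $|w|=k$ is a string of patterns $w=\xi_0\cdots\xi_{k-1}$. We put
\[
N(w)=\sum_{j<k}N(\xi_j),\qquad M(\omega,w)=M(\vartheta^{k-1}\omega,\xi_{k-1})\cdots M(\omega,\xi_0).
\]
Each $\gamma\in\Gamma$ defines the patterns $\xi^\gamma_k=(\gamma\cap(k,k+1])-k$, and
\[
\Phi_\gamma(l+k,l)=M(\vartheta^l\omega_0,\xi^\gamma_l\cdots\xi^\gamma_{l+k-1})\qquad\forall k,l\in\N_0.
\]

\paragraph{Blocks} An \emph{invariant bundle} is a Borel map $V$ from $\Omega$ to the subspaces of $\R^n$ such that, for $\mu$-almost every $\omega$,
\[
M(\omega,\xi)V(\omega)\subset V(\vartheta\omega)\quad\text{for all patterns }\xi.
\]
Since $M(\omega,\emptyset)$ is invertible, $\dim V(\vartheta\omega)\ge\dim V(\omega)$. As $\mu$ is invariant and ergodic, $\dim V$ is almost everywhere constant.

Choose a longest chain $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_r=\R^n$ of invariant bundles, with inclusions holding almost everywhere, and let $n_i=\dim V_i-\dim V_{i-1}$. Choose a Borel family of orthogonal matrices $O(\omega)$ whose first $\dim V_i$ columns span $V_i(\omega)$, for each $i$. There is a Borel set $\Omega'$ of full measure, with $\vartheta\Omega'\subset\Omega'$, on which all the matrices
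\[
O(\vartheta\omega)^\top M(\omega,\xi)\,O(\omega)
\]
are block upper triangular. Denote their diagonal blocks by $M_i(\omega,\xi)\in\R^{n_i\times n_i}$, and extend $M_i$ to words as before. Then $\|M_i(\omega,w)\|\le\|M(\omega,w)\|$. Up to null sets, \emph{the only invariant bundles of $M_i$ are $\{0\}$ and $\R^{n_i}$}, since any other would lengthen the chain.

In case ii), $A$ is a convergent power series in $e^A-I$. The invariant bundles are then the common invariant subspaces of $A$ and $J$, and $M_i$ is obtained by sampling an irreducible constant pair $(A_i,J_i)$. We call the block \emph{null} if $J_i=0$. In case i) no block is called null.

\paragraph{Stationary impulses} On the compact space $\Omega\times\Xi_q^{\N_0}$, consider the continuous map
\[
F(\omega,\xi_0\xi_1\cdots)=(\vartheta\omega,\xi_1\xi_2\cdots).
\]
Let $\E$ be the set of its ergodic invariant probability measures, with $q$ ranging over $\N_0$. By unique ergodicity, every $\nu\in\E$ has first marginal $\mu$. Thus the same blocks are defined $\nu$-almost everywhere for all $\nu\in\E$. By the ergodic theorems of Birkhoff and Kingman, the limits
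\begin{equation}\label{eq:lims}
\rho(\nu)=\lim_{k\to\infty}\frac{N(w_k)}k,\qquad
\lambda(\nu)=\lim_{k\to\infty}\frac{\ln\|M(\omega,w_k)\|}k,\qquad
\lambda_i(\nu)=\lim_{k\to\infty}\frac{\ln\|M_i(\omega,w_k)\|}k,
\end{equation}
where $w_k=\xi_0\cdots\xi_{k-1}$, exist and are constant $\nu$-almost everywhere. For $\rho\ge0$, define
\begin{equation}\label{eq:L}
L_i(\rho):=\sup\big\{\theta\lambda_i(\nu_1)+(1-\theta)\lambda_i(\nu_2):\ \nu_1,\nu_2\in\E,\ 0<\theta<1,\ \theta\rho(\nu_1)+(1-\theta)\rho(\nu_2)=\rho\big\}.
\end{equation}
The choice $\nu_1=\nu_2$ is allowed, so $L_i(\rho(\nu))\ge\lambda_i(\nu)$.

Theorem~\ref{thm:main} rests on the following three propositions, proved in Section~\ref{sec:rem}. The last one is the main step.

\begin{prop}\label{pr:shape}
Each $L_i$ is concave. For a null block, $L_i\equiv-\infty$ on $(0,\infty)$. For any other block, $L_i$ is finite, and it is affine if $n_i=1$.
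\end{prop}

\begin{prop}\label{pr:upper}
For each uniform subset $\S$ of $\S[a,b]$ there is $\nu\in\E$ with $\rho(\nu)\in[a,b]$ and $\chi(\S)\le\max_i\lambda_i(\nu)$.
\end{prop}

\begin{prop}\label{pr:lower}
If $\rho>0$ and $\lambda<L_i(\rho)$, there is $\gamma\in\Gamma$ with $\sup_t|n^\gamma_{(0,t]}-\rho t|<\infty$ and $\chi(\gamma)\ge\lambda$.
\end{prop}

\begin{proof}[Theorem~\ref{thm:main}]
Proposition~\ref{pr:upper}, applied to single sequences with $a=b=\rho$, gives $\Lambda\le\max_iL_i$. The sequence in Proposition~\ref{pr:lower} belongs to $\Slim(\rho)$ and satisfies $\sup_k|k-\rho\tau_k|<\infty$. This proves the reverse inequality for $\rho>0$, as well as b).

If $\rho(\nu)=0$, then $\nu$-almost surely all patterns are empty. An exponential bound on the flow of $\omega_0$ that is uniform in the initial time passes to every $\omega\in\Omega$ by continuity. Hence $\lambda_i(\nu)\le\Lambda(0)$, and the reverse inequality also holds at $\rho=0$. Now a) follows from Proposition~\ref{pr:shape}, and c) from Proposition~\ref{pr:upper} and Lemma~\ref{lem:iss}.\qed
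\end{proof}

\begin{proof}[Theorem~\ref{thm:bands}]
\emph{Necessity.} Each set $I_i=\{\rho>0:L_i(\rho)>0\}$ is a possibly empty open interval, and $\D=\bigcup_iI_i$. Every band contains a nonempty $I_i$, and different bands contain different ones. If the band is inner, then $L_i$ is not affine, so $n_i\ge2$. This proves \eqref{eq:count}.

\emph{Sufficiency.} We use three immediate properties of constant pairs:
\begin{itemize}
\item the function $\Lambda$ of a direct sum is the maximum of those of the summands;
\item replacing $(A,J)$ by $(A+cI,e^dJ)$ adds $c+d\rho$ to $\Lambda(\rho)$;
\item replacing $A$ by $sA$, with $s>0$, changes $\Lambda(\rho)$ into $s\Lambda(\rho/s)$.
\end{itemize}
The scalar pair $(c,e^d)$ has $\Lambda(\rho)=c+d\rho$. Such pairs realize every outer interval and the empty set. It remains to realize each inner interval $(a,b)$ in dimension two. Consider
\[
A=\begin{pmatrix}-1&6\\0&-1\end{pmatrix},\qquad J=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
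\]
This pair is irreducible, so $r=1$ and $\Lambda$ is finite and concave. By \eqref{eq:crude}, $\Lambda(\rho)<0$ for small $\rho$. Since $\Lambda(\rho)\le\|A\|-\rho\ln2$, the same holds for large $\rho$. The matrix $Je^A$ has the eigenvalue $(3+\sqrt{10})/(2e)>1$, so $\Lambda(1)>0$.

Thus $\Lambda$ is not affine on $(0,\infty)$, and hence not affine on $[a/s,b/s]$ for some $s>0$. Replace $A$ by $sA$, and then add the affine function that makes the exponent vanish at $a$ and $b$. The resulting function is concave and not identically zero on $[a,b]$. It is therefore positive exactly on $(a,b)$.

Finally, since $m_{\rm out}\le2$, the maximum of $m_{\rm in}+m_{\rm out}$ under \eqref{eq:count} is $\lfloor n/2\rfloor+1$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:generic}]
In case ii) we have $r=1$. In case i), a finite subfamily $\tilde J_{\omega_0}(t_1),\dots,\tilde J_{\omega_0}(t_m)$ has the same linear span as the whole family, and is therefore irreducible. Irreducibility of an $m$-tuple is an open condition, by compactness of the Grassmannians. Hence $\{\tilde J_\omega(t):t\ge0\}$ is irreducible for all $\omega$ in a neighborhood of $\omega_0$, which has positive Haar measure.

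For almost every $\omega$ we have $X_\omega(k)V_1(\omega)=V_1(\vartheta^k\omega)$ for all $k\in\N_0$. For $t\in[0,1]$,
\begin{equation}\label{eq:Jt}
\tilde J_\omega(t)=M(\omega,\emptyset)^{-1}M(\omega,(t)),\qquad
\tilde J_\omega(k+t)=X_\omega(k)^{-1}\tilde J_{\vartheta^k\omega}(t)X_\omega(k).
\end{equation}
Thus $V_1(\omega)$ is invariant under every $\tilde J_\omega(t)$, $t\ge0$, and again $r=1$. In both cases $\Lambda=L_1$ is concave, which gives the assertions about its sign.

Openness follows from the same finite-subfamily argument. The pairs of matrices that generate $\R^{n\times n}$ as a unital algebra are irreducible and form a nonempty Zariski-open set. This gives density in case ii). In case i), add $E_0\cos^2(\pi t/2)+E_1\sin^2(\pi t/2)$ to $J(t)$. This changes $\tilde J_{\omega_0}(0)$ and $\tilde J_{\omega_0}(1)$ independently, so arbitrarily small $E_0,E_1$ make them an irreducible pair.\qed
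\end{proof}

\subsection{Remaining proofs}
\label{sec:rem}

We use the following form of the semi-uniform subadditive ergodic theorem. It goes back to \citet{Sch98} and \citet{SS00}; the version allowing singular matrices is in \citet[Appendix~A]{Mor13}.

\begin{lem}\label{lem:semi}
Let $F$ be a continuous self-map of a nonempty compact metric space $Z$, and let $P:Z\to\R^{m\times m}$ be continuous. Put $P^{(k)}(z)=P(F^{k-1}z)\cdots P(z)$. There is an ergodic invariant probability measure $\nu$ such that, for $\nu$-almost every $z$,
\[
\lim_{k\to\infty}\frac1k\ln\|P^{(k)}(z)\|=\lim_{k\to\infty}\frac1k\ln\max_{z'\in Z}\|P^{(k)}(z')\|.
\]
\end{lem}

The next lemma lets us insert impulses at a bounded cost.

\begin{lem}\label{lem:fill}
If block $i$ is not null, then for each $q\in\N_0$ there is $\kappa_q\in(0,1]$ with the following property. For all $\omega\in\Omega'$ and $y\in\R^{n_i}$, some pattern $\xi$ with $N(\xi)=q$ satisfies $|M_i(\omega,\xi)y|\ge\kappa_q|y|$.
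\end{lem}
\begin{proof}
In case i), $\|M_i(\omega,\xi)^{-1}\|\le\|M(\omega,\xi)^{-1}\|$ is bounded for $N(\xi)=q$, so every such pattern will do.

In case ii), the subspace $\{y:J_ie^{A_it}y\equiv0\}$ is proper and invariant under $A_i$ and $J_i$. It is therefore $\{0\}$. By analyticity, each $y\ne0$ satisfies $J_ie^{A_it}y\neq0$ for some arbitrarily small $t>0$. Using this $q$ times gives a pattern with $N(\xi)=q$ and $M_i(\omega,\xi)y\neq0$. Thus $y\mapsto\max_{N(\xi)=q}|M_i(\omega,\xi)y|$ is a norm, and the claim follows from equivalence of norms.\qed
\end{proof}

\begin{proof}[Proposition~\ref{pr:shape}]
Allowing arbitrary finite convex combinations in \eqref{eq:L} does not change $L_i$. Indeed, optimizing the weights is a linear program with two equality constraints, so it has a solution with at most two nonzero weights. Hence $L_i$ is concave.

By \eqref{eq:M}, $\lambda_i(\nu)\le C(1+\rho(\nu))$ for a constant $C$, so $L_i<\infty$. For a null block, $\rho(\nu)>0$ implies $\lambda_i(\nu)=-\infty$, and so $L_i\equiv-\infty$ on $(0,\infty)$. For any other block and any $q\in\N_0$, there is $\nu\in\E$ with $\rho(\nu)=q$ and $\lambda_i(\nu)\ge\ln\kappa_q$. To see this, restrict $F$ to sequences of patterns with exactly $q$ impulses. In case i), take any ergodic measure. In case ii), $M_i$ is continuous, and we apply Lemmas~\ref{lem:fill} and~\ref{lem:semi}. By concavity, $L_i$ is finite.

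Now let the block be non-null with $n_i=1$. By \eqref{eq:Jt}, the matrix $O(\omega)^\top\tilde J_\omega(t)O(\omega)$ is block upper triangular for $\omega\in\Omega'$ and $t\in[0,1]$. Its $i$-th diagonal block is a scalar $j(\omega,t)$, continuous in $t$, and
\[
M_i(\omega,(t_1,\dots,t_N))=M_i(\omega,\emptyset)\,j(\omega,t_N)\cdots j(\omega,t_1).
\]
Define the finite numbers
\[
c=\int\ln|M_i(\omega,\emptyset)|\,d\mu,\qquad
d=\sup_{t\in\mathbb Q\cap[0,1]}\ \operatorname*{ess\,sup}_{\omega}\ \ln|j(\omega,t)|.
\]
Birkhoff's theorem gives $\lambda_i(\nu)\le c+d\rho(\nu)$, and hence $L_i(\rho)\le c+d\rho$.

Conversely, given $\varepsilon>0$, choose $t$ such that $U=\{\omega\in\Omega':\ln|j(\omega,t)|>d-\varepsilon\}$ has positive measure. For $q\in\N_0$, let $\xi_k(\omega)$ consist of $q$ copies of $t$ if $\vartheta^k\omega\in U$, and be empty otherwise. The image of $\mu$ under $\omega\mapsto(\omega,\xi_0(\omega)\xi_1(\omega)\cdots)$ is a measure $\nu\in\E$ with
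\[
\rho(\nu)=q\mu(U),\qquad \lambda_i(\nu)\ge c+(d-\varepsilon)\rho(\nu).
\]
Combining $q=0$ with a large $q$ in \eqref{eq:L} yields $L_i(\rho)\ge c+(d-\varepsilon)\rho$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{pr:upper}]
By \eqref{eq:class}, there is $q$ such that $\xi^\gamma_k\in\Xi_q$ for all $\gamma\in\S$ and all $k$. Let $Z$ be the closure of
\[
\{F^l(\omega_0,\xi^\gamma_0\xi^\gamma_1\cdots):\ l\in\N_0,\ \gamma\in\S\}.
\]
Apply Lemma~\ref{lem:semi} to $M$ on $Z$, obtaining $\nu\in\E$. For each $\lambda>\lambda(\nu)$ there is $K$ with $\|\Phi_\gamma(l+k,l)\|\le Ke^{\lambda k}$ for all $k,l\in\N_0$ and $\gamma\in\S$. Transition matrices over intervals of length at most one are uniformly bounded. Therefore $\chi(\S)\le\lambda(\nu)$. For large $k$, the inequalities $a-\varepsilon\le N(w_k)/k\le b+\varepsilon$ hold on all of $Z$, by \eqref{eq:class} and continuity. Hence $\rho(\nu)\in[a,b]$.

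It remains to recall why $\lambda(\nu)\le\max_i\lambda_i(\nu)$ \citep[cf.][]{FK83,FK11}. Let $T_k$ be the block triangular form of $M(\omega,w_k)$, and let $Q_\eta=\operatorname{diag}(\eta I_{n_1},\dots,\eta^rI_{n_r})$ with $0<\eta\le1$. Conjugation by $Q_\eta$ does not change the exponent, so Kingman's theorem gives
\[
\lambda(\nu)\le\frac1k\int\ln\|Q_\eta^{-1}T_kQ_\eta\|\,d\nu.
\]
As $\eta\to0$, the off-diagonal blocks tend to zero. Fatou's lemma for functions bounded above yields $\lambda(\nu)\le\int\max_i\frac1k\ln\|M_i(\omega,w_k)\|\,d\nu$. A second application, as $k\to\infty$, finishes the proof.\qed
\end{proof}

Proposition~\ref{pr:lower} requires the following lemma. Its proof adapts the classical observation that slowly growing vectors form an invariant subspace; see \citet{FK83} for random products and \citet[Section~3]{CDHMS25} for switched systems.

\begin{lem}\label{lem:every}
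Let $\nu\in\E$ satisfy $\lambda_i(\nu)>-\infty$, and let $\varepsilon>0$. There exist $\ell\in\N$ and a Borel set $G\subset\Omega'$ with $\mu(G)>1-\varepsilon$ such that, for all $\omega\in G$ and $y\in\R^{n_i}$, some word $w$ with $1\le|w|\le\ell$ satisfies
\[
\big|N(w)-\rho(\nu)|w|\big|\le\varepsilon|w|,\qquad |M_i(\omega,w)y|\ge e^{(\lambda_i(\nu)-\varepsilon)|w|}\,|y|.
\]
\end{lem}
\begin{proof}
Write $\rho=\rho(\nu)$ and $\lambda=\lambda_i(\nu)$. For $\omega\in\Omega'$, $k\ge1$ and $\eta>0$, let
\[
p_{k,\eta}(\omega,y)=e^{-(\lambda-\eta)k}\sup\big\{|M_i(\omega,w)y|:\ |w|=k,\ |N(w)-\rho k|\le\eta k\big\},
\]
with $\sup\emptyset=0$. This is a seminorm in $y$ and is nondecreasing in $\eta$. It is Borel in $(\omega,y)$, because a countable dense set of words gives the same supremum. Consequently,
\[
W(\omega)=\big\{y:\ \sup\nolimits_kp_{k,\eta}(\omega,y)<\infty\ \text{for some}\ \eta>0\big\}
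\]
is a subspace, and $W$ has Borel graph. By the measurable projection theorem, $W$ agrees almost everywhere with a Borel map.

We claim that $W$ is invariant. Fix a pattern $\xi$. For large $k$, the conditions $|w|=k$ and $|N(w)-\rho k|\le\eta k/2$ imply $|N(\xi w)-\rho(k+1)|\le\eta(k+1)$. For these $k$,
\[
p_{k,\eta/2}\big(\vartheta\omega,M_i(\omega,\xi)y\big)\le e^{\lambda}\,p_{k+1,\eta}(\omega,y),
\]
which proves the claim. Hence $W=\{0\}$ almost everywhere or $W=\R^{n_i}$ almost everywhere.

Suppose the latter. Since $\nu$ has marginal $\mu$, there is a point at which \eqref{eq:lims} holds and $W(\omega)=\R^{n_i}$. One $\eta>0$ serves for all vectors of a basis, and $|N(w_k)-\rho k|\le\eta k$ for large $k$. Thus $e^{-(\lambda-\eta)k}\|M_i(\omega,w_k)\|$ is bounded, which contradicts \eqref{eq:lims}.

Therefore $W(\omega)=\{0\}$ for almost every $\omega$. For such $\omega$, the open sets $\{y:p_{k,\varepsilon}(\omega,y)>1\}$, $k\ge1$, cover the unit sphere, and finitely many of them suffice. So the increasing Borel sets
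\[
G_\ell=\Big\{\omega\in\Omega':\ \min_{|y|=1}\ \max_{1\le k\le\ell}p_{k,\varepsilon}(\omega,y)>1\Big\}
\]
have a union of full measure. Take $G=G_\ell$ with $\ell$ large.\qed
\end{proof}

\begin{proof}[Proposition~\ref{pr:lower}]
Choose $\nu_1,\nu_2,\theta$ as in \eqref{eq:L} such that, with $\rho_j=\rho(\nu_j)$ and $g_j=\lambda_i(\nu_j)$,
\[
\theta\rho_1+(1-\theta)\rho_2=\rho,\qquad g:=\theta g_1+(1-\theta)g_2>\lambda.
\]
Both $g_j$ are finite, and the block is not null. Put $q=\lceil2\rho\rceil$, $R=\rho+1$ and $\kappa=\min\{\kappa_0,\kappa_q\}$.

Fix $\varepsilon\in(0,1)$ and apply Lemma~\ref{lem:every} to $\nu_1$ and $\nu_2$. Let $G$ be the intersection of the two sets and $\ell$ the larger of the two lengths. By Birkhoff's theorem, there is $\omega\in\Omega'$ in the support of $\mu$ such that
\begin{equation}\label{eq:bad}
v(k):=\#\{0\le l<k:\ \vartheta^l\omega\notin G\}\le2\varepsilon k\quad\text{for all large }k.
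\end{equation}

\emph{Step 1: a feedback rule for $\omega$.} Fix a unit vector $y_0\in\R^{n_i}$. We extend a word $w$ in stages, starting from the empty word. Its length is split as $k=k_0+k_1+k_2$, with all three counters initially zero. Put
\[
y=M_i(\omega,w)y_0,\qquad \sigma=(1-\theta)k_1-\theta k_2,\qquad \delta=N(w)-\rho k_0-\rho_1k_1-\rho_2k_2.
\]
Thus $\sigma$ measures the error in the time shares of $\nu_1$ and $\nu_2$, and $\delta$ the error in the impulse count. At each stage, apply one of the following rules.
\begin{itemize}
\item[(R1)] If $\vartheta^k\omega\in G$ and $|\delta|\le R$, let $j=1$ if $\sigma\le0$ and $j=2$ otherwise. Append the word given by Lemma~\ref{lem:every} for $\nu_j$, $\vartheta^k\omega$ and $y$. Add its length to $k_j$.
\item[(R2)] Otherwise, append the pattern given by Lemma~\ref{lem:fill} for $\vartheta^k\omega$ and $y$, with no impulses if $\delta\ge0$ and with $q$ impulses if $\delta<0$. Add $1$ to $k_0$.
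\end{itemize}

\emph{Step 2: the frequency.} The choice of $j$ ensures that $|\sigma|\le\ell$. Rule (R1) changes $\delta$ by at most $\varepsilon$ times the appended length. Rule (R2) moves $\delta$ towards or across zero by an amount in $[\rho,R]$. It therefore decreases $|\delta|$ by at least $\rho$ when $|\delta|>R$, and preserves $|\delta|\le R$ otherwise. Hence $|\delta|\le R+\ell$ at every stage. Moreover,
\begin{equation}\label{eq:shares}
k_1=\theta(k-k_0)+\sigma,\qquad k_2=(1-\theta)(k-k_0)-\sigma,
\end{equation}
so $N(w)-\rho k=\delta+(\rho_1-\rho_2)\sigma$ is bounded. The appended words have bounded length and a bounded number of impulses. It follows that there is $E$ such that $|N(w')-\rho|w'||\le E$ for \emph{every} prefix $w'$ of the resulting infinite string.

\emph{Step 3: the growth.} Let $k_0'$ count the uses of (R2) at which $|\delta|>R$. There are at most $v(k)$ other uses of (R2), and each increases $|\delta|$ by at most $R$. Summing the changes of $|\delta|$ gives
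\[
0\le\varepsilon k+Rv(k)-\rho k_0'.
\]
By \eqref{eq:bad}, $k_0\le k_0'+v(k)\le C\varepsilon k$ for large $k$, where $C=2+(1+2R)/\rho$. Using \eqref{eq:shares}, we obtain
\begin{align*}
\ln|y|&\ge(g_1-\varepsilon)k_1+(g_2-\varepsilon)k_2+k_0\ln\kappa\\
&\ge\Big(g-\varepsilon\big[1+C(|g|+|\ln\kappa|)\big]\Big)k-|g_1-g_2|\,\ell.
\end{align*}
The quantity in square brackets does not depend on $\varepsilon$. If $\varepsilon$ is small enough, we thus obtain prefixes $w^1,w^2,\dots$ with $|w^m|\to\infty$ and
\begin{equation}\label{eq:growth}
\|M(\omega,w^m)\|>e^{\lambda|w^m|}.
\end{equation}

\emph{Step 4: return to the given coefficients $\omega_0$.} Perturb each $w^m$, keeping the number of impulses in every pattern, so that the entries of each pattern are distinct and lie in $(0,1)$. By continuity, \eqref{eq:growth} persists for a small perturbation, and also holds with $\omega$ replaced by any point of an open neighborhood $U_m$ of $\omega$. We have $\mu(U_m)>0$. By unique ergodicity, the empirical measures of the orbit of $\omega_0$ converge to $\mu$, so this orbit visits $U_m$ infinitely often.

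Construct $\gamma$ by placing $w^1,w^2,\dots$ on disjoint intervals starting at integers $s_1<s_2<\cdots$. On every other interval $(k,k+1]$, place no impulses if $n^\gamma_{(0,k]}\ge\rho k$, and $q$ equally spaced impulses otherwise. As in Step~2, this brings $|n^\gamma_{(0,k]}-\rho k|$ to at most $R$ and keeps it there. We can therefore choose the $s_m$ successively so that
\[
\vartheta^{s_m}\omega_0\in U_m,\qquad |n^\gamma_{(0,s_m]}-\rho s_m|\le R.
\]
Then $|n^\gamma_{(0,k]}-\rho k|\le R+E$ for all integers $k\geq 0$, so $n^\gamma_{(0,t]}-\rho t$ is bounded. Finally, $\|\Phi_\gamma(s_m+|w^m|,s_m)\|>e^{\lambda|w^m|}$ for all $m$, which gives $\chi(\gamma)\ge\lambda$.\qed
\end{proof}

The proof of Theorem~\ref{thm:sep} is independent of Propositions~\ref{pr:shape}--\ref{pr:lower}. Fix an irrational number $\alpha$. For $y\in\R/\Z$, let $\langle y\rangle$ be its representative in $(0,1]$, and put
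\[
f(y)=\tfrac12-\langle y\rangle,\qquad S_m(y)=\sum_{k=0}^{m-1}f(y+k\alpha),\quad m\in\N_0.
\]
The unboundedness of such sums is classical \citep{Ost22}. We prove the one-sided version that we need by a standard coboundary argument \citep[cf.][]{GH55}.

\begin{lem}\label{lem:saw}
Neither $\sup_mS_m$ nor $\sup_m(-S_m)$ is essentially bounded. Moreover, $\sup_mS_m(y)=\infty$ for some $y$.
\end{lem}
\begin{proof}
Fix a sign, and suppose that $\varphi=\sup_m(\pm S_m)$ is essentially bounded. We have $\varphi(y)-\varphi(y+\alpha)\ge\pm f(y)$ almost everywhere. Both sides have integral zero, so equality holds almost everywhere. Taking Fourier coefficients gives
\[
|\hat\varphi(l)|\,|1-e^{2\pi\ii l\alpha}|=\frac1{2\pi l}\qquad\forall l\in\N.
\]
By Dirichlet's theorem, $|1-e^{2\pi\ii l\alpha}|\le2\pi/l$ for infinitely many $l$. For these, $|\hat\varphi(l)|\ge1/(4\pi^2)$, which contradicts the Riemann--Lebesgue lemma.

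The function $f$ is lower semicontinuous, and hence so is $\varphi=\sup_mS_m$. If $\varphi$ were everywhere finite, Baire's theorem would make it bounded on an open arc. Every orbit of the rotation by $\alpha$ enters that arc within a fixed number of steps, and $\varphi(y)\le j/2+\varphi(y+j\alpha)$ for $j\in\N_0$. Thus $\varphi$ would be bounded, which we have excluded.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:sep}]
Identify $\R^4$ with $\mathbb C^2$. Take arbitrary $B,D$, and define $A$ and $J$ by
\[
\dot z_1=-z_1,\qquad \dot z_2=(-1+2\pi\ii)z_2,\qquad
J(z_1,z_2)=(\zeta,\bar\zeta),\quad \zeta=\tfrac12e^{1/2+\pi\ii\alpha}(z_1+z_2).
\]
Since $\|e^{At}\|=e^{-t}$ and $\|J\|=e^{1/2}$,
\begin{equation}\label{eq:euclid}
\|\Phi_\gamma(t,s)\|\le\exp\big(\tfrac12n^\gamma_{(s,t]}-(t-s)\big).
\end{equation}
Suppose that $\zeta=c\,e^{\pi\ii\phi}$ after an impulse, with $c,\phi\in\R$, and that the next impulse occurs $t$ time units later. Under zero input, the new value of $\zeta$ is
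\[
c\,e^{1/2-t}\cos\big(\pi(t-\phi)\big)\,e^{\pi\ii(t+\alpha)}.
\]
Over $m$ consecutive gaps $t_1,\dots,t_m$ between impulses, $|\zeta|$ is therefore multiplied by at most
\[
H_m=\exp\Big(\sum_{k=1}^m\big(\tfrac12-t_k\big)\Big)\prod_{k=1}^{m-1}\big|\cos\big(\pi(t_{k+1}-t_k-\alpha)\big)\big|,
\]
with equality if initially $\phi=t_1$.

\emph{An unbounded solution.} Choose $y$ with $\sup_mS_m(y)=\infty$. Let $\tau_1=1$ and
\[
t_k=\tau_{k+1}-\tau_k=\langle y+(k-1)\alpha\rangle,\qquad k\ge1.
\]
Since $f$ is Riemann integrable with mean zero, Weyl's equidistribution theorem gives $S_m/m\to0$ uniformly. Hence $\tau_{j+m}-\tau_j=m/2+o(m)$ uniformly in $j$. The gaps lie in $(0,1]$, so $\gamma=\{\tau_k\}\in\Slim(2)$. Choose the initial state so that $\zeta=e^{\pi\ii t_1}$ at time $\tau_1$. All the cosines have modulus one, so $|\zeta|=e^{S_m(y)}$ at time $\tau_{m+1}$. This solution is unbounded.

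\emph{Stability for every chatter bound.} Call a string of nonnegative numbers $t_k$ admissible if every sum of consecutive terms $\frac12-t_k$ is at most $N_0/2$. Consecutive gaps of a sequence in $\Sad(N_0,1/2)$ form an admissible string. We claim that $H_m\to0$ as $m\to\infty$, uniformly over admissible strings.

Otherwise, there are $\varepsilon>0$ and arbitrarily long admissible strings with $H_m\ge\varepsilon$. In such a string, the total sum of the terms $\frac12-t_k$ is at least $\ln\varepsilon$. By admissibility,
\begin{equation}\label{eq:below}
\sum_{k=j}^{l}\big(\tfrac12-t_k\big)\ge\ln\varepsilon-N_0=:-C\qquad\forall j\le l.
\end{equation}
In particular, the $t_k$ are uniformly bounded. Also, every partial product of the moduli of the cosines is at least $\varepsilon e^{-N_0/2}$. A diagonal argument gives an infinite nonnegative sequence with the same properties. For this sequence, the distance from $t_{k+1}-t_k-\alpha$ to $\Z$ tends to zero.

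Passing to a limit of its shifts, we obtain a nonnegative sequence that satisfies \eqref{eq:below} and $t_k\equiv y'+k\alpha\pmod 1$ for some $y'$. At most one of its terms is an integer, and we discard the terms up to that one. Then $t_k\ge\langle y'+k\alpha\rangle$, so \eqref{eq:below} gives
\[
S_m(y'+j\alpha)\ge-C\qquad\text{for all $m\geq 1$ and all remaining indices $j$}.
\]
These points are dense, and each $S_m$ is continuous outside a finite set. Hence $\sup_m(-S_m)$ is essentially bounded, contrary to Lemma~\ref{lem:saw}. This proves the claim.

Choose $m_0\ge1$ such that $H_m\le e^{-3/2}$ for all admissible strings of length $m\ge m_0$. Let $\gamma\in\Sad(N_0,1/2)$ and $t-s=m_0/2+1$. If $n^\gamma_{(s,t]}\le m_0$, then $\|\Phi_\gamma(t,s)\|\le e^{-1}$ by \eqref{eq:euclid}. Otherwise, the first impulse contributes a factor of at most $e^{1/2}$, the subsequent gaps and impulses at most $e^{-3/2}$, and the initial and final flows at most $1$. Again $\|\Phi_\gamma(t,s)\|\le e^{-1}$. Since \eqref{eq:euclid} bounds all transition matrices by $e^{N_0/2}$, we conclude that $\chi(\Sad(N_0,1/2))<0$. Lemma~\ref{lem:iss} gives strong ISS.\qed
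\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Equally spaced impulses}
\label{sec:ex1}

Let $A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $J=\operatorname{diag}(2,0)$. The sequence $\{k/\rho\}$ has exponent $\rho\ln|2\cos(1/\rho)|$, which changes sign infinitely often as $\rho\to0$.

These windows of stability disappear once only the frequency is prescribed. The Euclidean norm gives $\Lambda(\rho)\le\rho\ln2$. By Theorem~\ref{thm:generic}, $\Lambda$ is concave, and $\Lambda(0)=0$, so $\Lambda(\rho)/\rho$ is nonincreasing. Equally spaced sequences show that this ratio tends to $\ln2$ as $\rho\to\infty$. Hence $\Lambda(\rho)=\rho\ln2$. By Theorem~\ref{thm:main}b), at every frequency some bounded displacement of the equally spaced impulses destabilizes the system.

\subsection{Three bands in dimension four}

For $A_0=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $J_0=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ we have $J_0e^{A_0t}J_0=tJ_0$. On an interval of length $T$ containing $N\ge2$ impulses, the inequality of arithmetic and geometric means gives
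\[
\|\Phi_\gamma\|\le(1+T)^2\Big(\frac{T}{N-1}\Big)^{N-1}.
\]
Thus $\Lambda(\rho)\le-\rho\ln\rho$, and equally spaced impulses attain this value.

Take the direct sum of $(A_0-(\ln4)I,\,4J_0)$ and the scalar pairs $(1,e^{-2})$ and $(-3,e)$. Then
\[
\Lambda(\rho)=\max\big\{1-2\rho,\ (\rho-1)\ln4-\rho\ln\rho,\ \rho-3\big\},\qquad
\D=(0,\tfrac12)\cup(1,2)\cup(3,\infty).
\]
Both the flow and the jump map are unstable. Nevertheless, the system is strongly ISS over every uniform subset of $\S[a,b]$ whenever $[a,b]$ is contained in $(\frac12,1)$ or in $(2,3)$.

\subsection{General time variation}

Unique ergodicity cannot be omitted from Assumption~\ref{as}i). Given $m$ disjoint inner intervals, take the corresponding planar pairs from the proof of Theorem~\ref{thm:bands}, with exponents $\Lambda_1,\dots,\Lambda_m$. Use the pair with index $j\equiv k\pmod m$ on $[k^2+1,(k+1)^2]$, and interpolate linearly in between. The jump matrices are positive multiples of one invertible matrix. Hence the coefficients are bounded and uniformly continuous, and $\inf|\det J|>0$.

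An interval of length $T\ge1$ meets $O(\sqrt T)$ pieces. Multiplying the exponential bounds on the pieces gives $\Lambda\le\max_j\Lambda_j$. Conversely, take the sequence given by Theorem~\ref{thm:main}b) for the $j$-th pair. Longer and longer segments of it, with nearly maximal growth, can be placed in the intervals where that pair is active, as in Step~4 of the proof of Proposition~\ref{pr:lower}. Therefore $\Lambda=\max_j\Lambda_j$ on $(0,\infty)$, and this planar system has $m$ inner bands.

\section{Conclusions}
\label{sec:concl}

For linear impulsive systems with constant coefficients, or with uniquely ergodic coefficients and uniformly invertible jumps, the possible sets of destabilizing frequencies are exactly the unions of open intervals satisfying $2m_{\rm in}+m_{\rm out}\le n$. Generic constant and almost periodic systems in these classes have at most one band. The exponent does not decide stability at frequencies where it vanishes, and Theorem~\ref{thm:sep} shows that the answer there can depend on whether average dwell time or eventually uniformly bounded frequency is imposed. We have not settled whether the band count remains valid for time-varying singular jump matrices.

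\end{document}
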